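# Which functions can be approximated by Gaussian networks with few neurons?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian network with $N$ neurons is a linear combination of $N$ translates of $\exp(-|x|^2)$ on $\mathbb R^s$. For every $s\ge1$ and $\gamma>0$, we characterize the functions whose degree of $L^2$ approximation by such networks is $\mathcal O(N^{-\gamma})$. Nothing is assumed about the centers, the coefficients, or the decay of the function. The condition is that the Gabor transform be concentrated, up to $\mathcal O(N^{-\gamma})$, on a subset of the phase space $\mathbb C^s$ of capacity at most $N$. In every dimension, this capacity lies between $c\kappa$ and $c_1\kappa^{1+\epsilon}$, where $\kappa$ is a two-dimensional packing content; $\epsilon$ can be dropped if and only if $s=1$. This gives an explicit formula for the approximation exponent of every function. For $1\le p\le\infty$, we prove an $L^p$ equivalence that controls the number of neurons and the minimal separation together. In particular, up to factors $N^\epsilon$, the centers never need to be closer than $N^{-1/2}$.

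## 1 Introduction

Consider functions of the form
$$g(x)=\sum_{j=1}^N c_j\exp(-|x-x_j|^2),\qquad x,x_j\in\mathbb R^s.$$
We call $g$ a *Gaussian network* with $N$ *neurons* and *centers* $x_j$. Half the least distance between two centers is its *minimal separation*. A direct theorem deduces a rate of approximation from a property of the target function, and a converse theorem recovers the property from the rate. We seek a matching pair of such theorems when the cost of a network is $N$.

Mhaskar [11] found a matching pair for a different cost, the reciprocal of the minimal separation. For decaying target functions, networks with separation $1/m$ behave like weighted polynomials of degree $m^2$, and $\mathcal O(m^{2s})$ fixed centers suffice. On this basis, Mhaskar and Poggio [12, Section 3.2] argued that separation is the appropriate measure of complexity. The introduction of [11] also suggests that linear operators should match polynomial rates in the number of neurons. It contrasts this with numerical reports that it pays to stack centers near the singularities of the target.

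The closest result in terms of $N$ alone is Erdélyi's univariate inequality $\|g'\|_p\le c\sqrt N\|g\|_p$, with the accompanying direct and inverse theorems [5]. In $s$ variables, it shows that the rate $N^{-\gamma}$ forces smoothness of order $2\gamma$. The direct theorem of [11] requires both smoothness and decay of order $2s\gamma$. When the widths may vary too, direct theorems for Besov spaces are due to Kyriazis and Petrushev [10] and to Hangelbroek and Ron [8]. Nielsen [14] recently showed that the corresponding Bernstein inequality fails for $s\ge2$, even with a fixed width. Fernández and Zuazua [6] study the limits of networks with a fixed number of colliding centers. To our knowledge, the class of functions with a given rate in $N$ has not been characterized in any dimension.

We show that the answer is found in phase space. Roughly, $N$ neurons can reproduce a family of wave packets if and only if, at each scale $r\ge1$, the packets of frequency at least $r-1$ occupy at most about $N/r^2$ cubes of side $r$. The exponent $2$ does not depend on $s$. It is the real dimension of a complex curve, and our networks have their centers on analytic curves adapted to the target. The minimal separation plays a separate role: it limits the largest frequency. These facts settle, up to factors $N^\epsilon$, both questions raised in [11], about stacking and about linear operators.

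Several of our tools are borrowed. The relation between partial Bergman kernels and plurisubharmonic functions with prescribed poles is well known in the semiclassical limit [17]; here we need estimates that are uniform over all configurations of poles. We use the Ohsawa–Takegoshi theorem as Demailly does [4], and products of reproducing kernels as in Aronszajn [1]. Testing plurisubharmonic functions on analytic discs is the point of view of Poletsky [16]. Our constrained expansions are analogous to tree approximation [2].

Section 2 states the results. Sections 3 and 4 prove their converse and direct parts, and Section 5 treats linear operators. The appendix shows that the capacity and the packing content are not equivalent when $s\ge2$.

## 2 Main Results

For $N\ge1$ and $1\le m\le\infty$, let $\mathbb G_{N,m}$ be the class of networks with at most $N$ neurons and minimal separation at least $1/m$. Thus $\mathbb G_N:=\mathbb G_{N,\infty}$ has unrestricted centers. The space of networks with centers in a finite set $Z$ is $\mathbb G(Z)$. We allow complex coefficients; for a real target, one takes real parts. We write $\operatorname{dist}(p;f,S)=\inf_{g\in S}\|f-g\|_p$, and $\|\cdot\|_{p,A}$ for the $L^p$ norm over a set $A$.

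The letters $c,c_1,\dots$ stand for positive constants that may change from one occurrence to the next. They depend only on $s$, $p$, and fixed exponents such as $\gamma,\beta,\epsilon,B$. Constants written $S_f$ may also depend on $f$.

For $z=a+ib\in\mathbb C^s$, define the wave packet and the Gabor transform by
$$g_z(x)=(2/\pi)^{s/4}\exp\big(-|x-a|^2+2i\,b\cdot(x-a)\big),\qquad \mathcal Vf(z)=\langle f,g_z\rangle .$$
The dot product is always bilinear. Norms on $\mathbb C^s$ refer to the measure $\mu=\pi^{-s}\times$ Lebesgue measure. Then $\mathcal V$ is an isometry of $L^2(\mathbb R^s)$ into $L^2(\mu)$, with adjoint $\mathcal V^*\Phi=\int\Phi(z)g_z\,d\mu(z)$. The neurons are the packets with $z\in\mathbb R^s$.

A *system of poles* is a finite set $Z\subset\mathbb R^s$ together with positive integers $n_a$, $a\in Z$. Its *mass* is $\sum n_a^s$. It *covers* a point $z\in\mathbb C^s$ if every plurisubharmonic function $v$ on $\mathbb C^s$ with
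$$v(w)\le|w-z|^2\quad(w\in\mathbb C^s),\qquad v(w)\le n_a\log|w-a|+\mathcal O(1)\quad(w\to a\in Z)\tag{2.1}$$
satisfies $v(z)\le-1$. The *capacity* $\operatorname{cap}(E)$ is the least mass of a system that covers every point of $E$, and is infinite if there is none. It is monotone and subadditive.

**Theorem 2.1** *Let $f\in L^2(\mathbb R^s)$ and $\gamma>0$. The following are equivalent.*

(a) $\operatorname{dist}(2;f,\mathbb G_N)=\mathcal O(N^{-\gamma})$.

(b) *There are measurable sets $E_N\subset\mathbb C^s$ with $\operatorname{cap}(E_N)\le N$ and $\|\mathcal Vf\|_{2,\mathbb C^s\setminus E_N}=\mathcal O(N^{-\gamma})$.*

The next theorem describes the capacity in elementary terms. A *packing* of $E$ is a finite family of disjoint open balls $B(z_j,r_j)\subset\mathbb C^s$ with
$$z_j\in E,\qquad 1\le r_j\le\max(1,|\operatorname{Im}z_j|).$$
The *packing content* is
$$\kappa(E)=\sup\sum_j r_j^2,$$
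the supremum being over all packings of $E$. It is also monotone and subadditive. The *height* $\operatorname{ht}(E)=\sup_{z\in E}|\operatorname{Im}z|$ satisfies
$$\operatorname{ht}(E)^2\le\kappa(E).\tag{2.2}$$

**Theorem 2.2** (a) *For every $\epsilon>0$ and $E\subset\mathbb C^s$,*
$$c\,\kappa(E)\le\operatorname{cap}(E)\le c_1\,\kappa(E)^{1+\epsilon}.\tag{2.3}$$

(b) *If $s=1$, then $\operatorname{cap}(E)$ and $\kappa(E)$ are both comparable to the infimum of the total area of finitely many discs that cover $E$ and have real centers and radii at least $1$.*

(c) *If $s\ge2$, then $\operatorname{cap}(E)/\kappa(E)$ is unbounded.*

For example, a set of $M\le m^{2s}$ points spread evenly over a ball of radius $m$ about the origin has content comparable to $m^2M^{1-1/s}$.

The two theorems identify the relevant smoothness. Let $\mathcal Q_0$ consist of all half-open dyadic unit cubes in $\mathbb C^s=\mathbb R^{2s}$. For $j\ge1$, let $\mathcal Q_j$ consist of the dyadic cubes of side $2^j$ whose closures miss $\mathbb R^s$. Let $A_{j,n}(f)$ be the $n$-th largest of the numbers $\|\mathcal Vf\|_{2,Q}$, $Q\in\mathcal Q_j$, and put
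$$|f|_\gamma=\sup_{j\ge0,\ n\ge1}4^{j\gamma}\,n^{\gamma+1/2}A_{j,n}(f).$$

**Corollary 2.1** *If $\operatorname{dist}(2;f,\mathbb G_N)=\mathcal O(N^{-\gamma})$, then $|f|_\gamma<\infty$. If $|f|_\gamma<\infty$, then $\operatorname{dist}(2;f,\mathbb G_N)=\mathcal O(N^{-\gamma'})$ for all $\gamma'<\gamma$. Hence the approximation exponent of any $f\in L^2(\mathbb R^s)$ is $\sup\{\gamma:|f|_\gamma<\infty\}$.*

For general $p$, we use the local cosine basis of Coifman and Meyer [3]. For a suitable $\chi\in C_c^\infty(\mathbb R)$, the functions
$$\psi_\omega(x)=\prod_{j=1}^s\sqrt2\,\chi(x_j-a_j)\cos\big(2b_j(x_j-a_j)\big),\qquad \omega=a+ib\in\Omega,$$
form an orthonormal basis of $L^2(\mathbb R^s)$, where $\Omega=\mathbb Z^s+i\{\pi/4,3\pi/4,5\pi/4,\dots\}^s$. Let $\mathbb T_{N,m}$ be the class of sums $\sum_{\omega\in S}c_\omega\psi_\omega$ with $S\subset\Omega$, $\kappa(S)\le N$ and $\operatorname{ht}(S)\le m$.

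**Theorem 2.3** *Let $1\le p\le\infty$ and $\epsilon,B>0$. For $N\ge1$ and $1\le m\le\infty$, put $N'=cN^{1+\epsilon}$ and $m'=cN^\epsilon m$, with $c$ sufficiently large. Then for every $f\in L^p(\mathbb R^s)$,*
$$\operatorname{dist}(p;f,\mathbb T_{N',m'})\le\operatorname{dist}(p;f,\mathbb G_{N,m})+N^{-B}\|f\|_p,\tag{2.4}$$
$$\operatorname{dist}(p;f,\mathbb G_{N',m'})\le\operatorname{dist}(p;f,\mathbb T_{N,m})+N^{-B}\|f\|_p.\tag{2.5}$$

By (2.2), $\mathbb T_{N,\infty}=\mathbb T_{N,\sqrt N}$. Applying (2.4) and then (2.5) therefore shows how little can be gained by stacking centers.

**Corollary 2.2** *Under the same assumptions,*
$$\operatorname{dist}\big(p;f,\mathbb G_{cN^{1+\epsilon},\,cN^{1/2+\epsilon}}\big)\le\operatorname{dist}(p;f,\mathbb G_N)+N^{-B}\|f\|_p .$$

Finally, we answer the question in the title of [11] when the cost is the number of neurons. For $\gamma,\beta>0$, let $X_{\gamma,\beta}$ be the space of $f\in L^2(\mathbb R^s)$ with
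$$\operatorname{dist}(2;f,\mathbb G_N)=\mathcal O(N^{-\gamma}),\qquad \|f\|_{2,\{|x|>t\}}=\mathcal O(t^{-\beta}).$$

**Theorem 2.4** *Let $\theta=\max(1,\ s/2+s\gamma/\beta)$.*

(a) *If $\gamma'<\gamma/\theta$, there are fixed sets $Z_N$ of at most $N$ centers such that the orthogonal projection onto $\mathbb G(Z_N)$ approximates every $f\in X_{\gamma,\beta}$ with error $\mathcal O(N^{-\gamma'})$.*

(b) *If $\theta>1$ and $\gamma'>\gamma/\theta$, no sequence of subspaces of $L^2(\mathbb R^s)$ of dimensions at most $N$ approximates every $f\in X_{\gamma,\beta}$ with error $\mathcal O(N^{-\gamma'})$.*

Thus linear processes retain the exponent exactly when $s=1$ and $\beta\ge2\gamma$, which is the case covered by [5, 11]. For $s=2$, the loss tends to zero as $\beta\to\infty$. For $s\ge3$, at least a third of the exponent is lost, however fast the decay.

For $s\ge2$, we do not determine the smallest factor that can replace $\kappa(E)^\epsilon$ in (2.3). The factors $N^\epsilon$ in Theorem 2.3 have not been optimized either.

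## 3 Proof of the converse theorems

### 3.1 Ideas behind the proof

The proofs in [11] begin with bounds on the coefficients of a network, and no such bounds exist when the centers may collide. We study instead the squared length $\rho(z)$ of the projection of $g_z$ onto $\mathbb G(Z)$. This density has integral $|Z|$, whatever the configuration.

The density is submultiplicative in the width parameter of the Gaussian. A weak bound $\rho\le1-c$ for a wide Gaussian therefore becomes an exponentially small bound for the given one. A weak bound is exactly what $L^2$ extension theorems provide at a point that is not covered. This proves the converse part of Theorem 2.1.

For the lower bound in (2.3), we show that the density has mass at least $cr^2$ in any ball of radius $r$ that contains no pole and is centered at a covered point. This is an analogue of Lelong's lower bound for the area of an analytic curve in a ball.

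### 3.2 Preliminaries

Let $\nu_j(E)$ be the number of cubes of $\mathcal Q_j$ that meet $E$. Let $E^R$ be the set of points within distance $R$ of some point of $E$.

**Lemma 3.1** *For $E\subset\mathbb C^s$ and $R\ge1$,*
$$c\sup_j4^j\nu_j(E)\le\kappa(E)\le c_1\sum_j4^j\nu_j(E),\qquad \kappa(E^R)\le cR^{2s}\kappa(E).\tag{3.1}$$

**Proof.** On a cube of $\mathcal Q_j$, $j\ge1$, we have $|\operatorname{Im}z|\ge2^j$. Any family of cubes of $\mathcal Q_j$ contains a subfamily, of proportion at least $3^{-2s}$, with mutual distances at least $2^{j+1}$. Balls of radius $2^j$ about points of $E$ in these cubes form a packing. This gives the first inequality.

For a ball $B(z,r)$ of a packing, let $j$ be the largest integer with $2^j\le\max(1,r/(2\sqrt s))$. Then $2^j\le r\le c2^j$, and the dyadic cube of side $2^j$ containing $z$ belongs to $\mathcal Q_j$. Each cube arises from a bounded number of balls. This gives the second inequality.

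In a packing of $E^R$, a ball of radius $r\ge2R$ contains a ball of radius $r/2$ centered in $E$, and these smaller balls form a packing of $E$. The remaining balls lie in $E^{3R}$. Since $r^2\le r^{2s}$, they contribute at most $c\mu(E^{3R})$. This is at most $cR^{2s}\kappa(E)$, because $E$ is covered by at most $\kappa(E)$ balls of radius $2$. □

For $\alpha>0$, the Fock space $\mathcal F_\alpha$ consists of the entire functions with
$$\|F\|^2=\alpha^s\int|F(w)|^2e^{-\alpha|w|^2}d\mu(w)<\infty.$$
Its normalized reproducing kernels $e_{\alpha,z}(w)=\exp(\alpha w\cdot\bar z-\alpha|z|^2/2)$ satisfy
$$\langle F,e_{\alpha,z}\rangle=F(z)e^{-\alpha|z|^2/2},\qquad |e_{\alpha,z}(w)|^2=e^{\alpha|w|^2-\alpha|w-z|^2}.$$
We write $e_z=e_{1,z}$. The function
$$G_z(x):=e^{|\operatorname{Im}z|^2}g_z(x)=(2/\pi)^{s/4}\exp\big(-(x-z)\cdot(x-z)\big)$$
is entire in $z$, with values in each $L^p(\mathbb R^s)$. The Bargmann transform [7], in the form $Uf(w)=e^{w\cdot w/2}\langle G_w,f\rangle$, is a conjugate-linear isometry of $L^2(\mathbb R^s)$ onto $\mathcal F_1$. It maps $g_z$ to a unimodular multiple of $e_z$. Hence $|\mathcal Vf(z)|=|\langle Uf,e_z\rangle|$.

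### 3.3 Localization of a network in phase space

Fix $Z\subset\mathbb R^s$ with $|Z|\le N$. Let $P_\alpha$ be the orthogonal projection of $\mathcal F_\alpha$ onto $V_\alpha=\operatorname{span}\{e_{\alpha,a}:a\in Z\}$, and put $\rho_\alpha(z)=\|P_\alpha e_{\alpha,z}\|^2$. Expanding in an orthonormal basis of $V_\alpha$ gives
$$\int\rho_\alpha\,d\mu\le\alpha^{-s}N.\tag{3.2}$$

**Lemma 3.2** *We have $\rho_{\alpha+\alpha'}\le\rho_\alpha\rho_{\alpha'}$. Moreover, for $g\in\mathbb G(Z)$ and measurable $A\subset\mathbb C^s$,*
$$\|\mathcal Vg\|_{2,A}^2\le2^s\|g\|_2^2\,\sup_A\rho_{1/2}.\tag{3.3}$$

**Proof.** The map $e_{\alpha+\alpha',z}\mapsto e_{\alpha,z}\otimes e_{\alpha',z}$ preserves inner products. It extends to an isometry $J$ that maps $V_{\alpha+\alpha'}$ into $V_\alpha\otimes V_{\alpha'}$. For $F\in V_{\alpha+\alpha'}$,
$$\langle F,e_{\alpha+\alpha',z}\rangle=\langle JF,\,P_\alpha e_{\alpha,z}\otimes P_{\alpha'}e_{\alpha',z}\rangle.$$
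Taking the supremum over unit vectors $F$ proves the first assertion.

Now take $\alpha=\alpha'=1/2$ and $F=Ug$. Write $JF=\sum_j u_j\otimes F_j$, where $\{u_j\}$ is an orthonormal basis of $V_{1/2}$. Then $\sum\|F_j\|^2=\|g\|_2^2$, and the Schwarz inequality gives
$$|\mathcal Vg(z)|^2\le\rho_{1/2}(z)\sum_j|\langle F_j,e_{1/2,z}\rangle|^2.$$
The last sum has integral $2^s\|g\|_2^2$. □

**Lemma 3.3** *Let $\varphi$ be plurisubharmonic on $\mathbb C^s$, with $\varphi(w)\le2s|w|^2$ and $\varphi(0)\ge-2s$. There is $F\in\mathcal F_{2s+1}$ with $F(0)=1$ and $\|F\|\le c$ such that $|F|^2e^{-\varphi}$ is locally integrable.*

**Proof.** The Ohsawa–Takegoshi theorem [15] provides a holomorphic function $F_0$ on the unit ball with $F_0(0)=1$ and $\int_{B(0,1)}|F_0|^2e^{-\varphi}\le ce^{-\varphi(0)}$.

Hörmander's theorem [9, Theorem 4.4.2] states that, for a plurisubharmonic $\psi$ on $\mathbb C^s$ and a $\bar\partial$-closed $(0,1)$-form $\Theta$, there is $u$ with $\bar\partial u=\Theta$ and
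$$\int|u|^2e^{-\psi}(1+|w|^2)^{-2}\le\int|\Theta|^2e^{-\psi},$$
provided the right side is finite. Let $\chi_0$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Take $\psi=\varphi+2s\log|w|$ and $\Theta=F_0\bar\partial\chi_0$. The right side is then at most $c$.

Near the origin, $u$ is holomorphic and $e^{-\psi}\ge c|w|^{-2s}$ is not integrable, so $u(0)=0$. Since $e^{-(2s+1)|w|^2}\le ce^{-\psi}(1+|w|^2)^{-2}$, the function $F=\chi_0F_0-u$ has the stated properties. □

**Proposition 3.1** *Let $k\ge1$ be an integer, and $E=\{z:\rho_{1/2}(z)>e^{-2k}\}$. Then $\operatorname{cap}(E)\le ck^sN$, and every $g\in\mathbb G(Z)$ satisfies*
$$\|\mathcal Vg\|_{2,\mathbb C^s\setminus E}\le ce^{-k}\|g\|_2,\qquad \|\mathcal Vg\|_{1,\mathbb C^s\setminus E}\le cNe^{-k}\|g\|_2,\qquad\|\mathcal Vg\|_1\le cN\|g\|_2.\tag{3.4}$$

**Proof.** The first estimate is (3.3). By Lemma 3.2, $|\mathcal Vg|\le\rho_1^{1/2}\|g\|_2\le\rho_{1/2}\|g\|_2$, and $\rho_{1/2}\le e^{-k}\rho_{1/4}$ outside $E$. The other two estimates now follow from (3.2).

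Give every point of $Z$ the order $n=(4s+2)l$, where $l$ is a positive integer. Suppose that this system does not cover $z$, and choose $v$ as in (2.1) with $v(z)>-1$. Apply Lemma 3.3 to
$$\varphi(w)=(2s/n)\,v(z+\sqrt n\,w).$$
For $a\in Z$, we have $e^{-\varphi(w)}\ge C|w-a'|^{-2s}$ near $a'=(a-z)/\sqrt n$, with some $C>0$. Hence $F(a')=0$.

Put $\alpha=(2s+1)/n=1/(2l)$ and $F_1(w)=e_{\alpha,z}(w)F((w-z)/\sqrt n)$. The norm of $F_1$ in $\mathcal F_\alpha$ equals that of $F$ in $\mathcal F_{2s+1}$. Also, $F_1$ is orthogonal to $V_\alpha$, and $\langle F_1,e_{\alpha,z}\rangle=1$. It follows that $1-\rho_\alpha(z)\ge c$. Lemma 3.2 gives $\rho_{1/2}(z)\le(1-c)^l$.

If $l$ is a sufficiently large constant multiple of $k$, this implies $z\notin E$. The system then covers $E$, and its mass is at most $n^sN$. □

### 3.4 A lower bound for the capacity

**Proposition 3.2** *For every $E\subset\mathbb C^s$, we have $\kappa(E)\le c\operatorname{cap}(E)$.*

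**Proof.** Let a system of mass $N$ cover $E$. Let $I\subset\mathcal F_1$ be the subspace of functions that vanish to order at least $n_a$ at each pole $a$. Its codimension is at most $N$. Let $P$ be the projection onto $I^\perp$, and put $\rho(w)=\|Pe_w\|^2$. Since $\int\rho\,d\mu\le N$, it suffices to prove
$$\int_{B(z,r)}\rho\,d\mu\ge cr^2,\qquad z\in E,\quad1\le r\le\max(1,|\operatorname{Im}z|).\tag{3.5}$$

The unitary map $F\mapsto e_{-z}F(\cdot+z)$ translates both $\rho$ and the poles, so we may assume $z=0$. The poles need no longer be real, but if $r>1$ they lie outside $B(0,r)$. Put $\tilde e_w=e^{|w|^2/2}e_w$ and
$$d(w)=\|(1-P)\tilde e_w\|=\sup_{F\in I,\ \|F\|\le1}|F(w)|=e^{|w|^2/2}\sqrt{1-\rho(w)}.$$
The function $d$ is continuous, $\log d$ is plurisubharmonic, and $d(w)=\mathcal O(|w-a|^{n_a})$ at each pole by the Cauchy estimates. Thus $v(w)=|w|^2/2+\log d(w)$ satisfies (2.1).

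It follows that $v(0)\le-1$, that is, $\rho(0)\ge1-e^{-2}$. Since $\|e_w-e_0\|\le|w|$, we get $\rho\ge c$ on $B(0,1/2)$. This proves (3.5) for bounded $r$. Assume from now on that $r$ is large, and put $R=r/(16\sqrt{2s})$.

For $R\le t\le2R$, we claim that the boundary of the cube $C_t=(-t,t)^{2s}$ contains a point where $v\le0$. Otherwise $v>0$ near that boundary. The function equal to $\max(v,0)$ in $C_t$ and to $v$ elsewhere would then be plurisubharmonic, satisfy (2.1), and be nonnegative at $0$. This is impossible, because $0$ is covered.

Let $n=\lfloor\delta R^2\rfloor$, where $\delta\in(0,1)$ is a small constant. Apply the claim to the $2sn$ values $t=R+iR/(2sn)$, $1\le i\le2sn$. For $n$ of the resulting points, the same real coordinate has absolute value $t$. Call these points $w_1,\dots,w_n$, in order of increasing $t$. Let $\zeta$ be the complex coordinate containing that real coordinate, and $\zeta_j=\zeta(w_j)$. Then
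$$d(w_j)\le e^{-R^2/2},\qquad|w_j|\le r/8,\qquad|\zeta_j|\le3R,\qquad|\zeta_i-\zeta_j|\ge\frac{|i-j|R}{2sn}.$$

Consider the polynomials $L_j=\prod_{i\ne j}(\zeta-\zeta_i)/(\zeta_j-\zeta_i)$. On polynomials in $\zeta$ of degree less than $n$, multiplication by $\zeta$ has norm at most $\sqrt n\le R$ in $\mathcal F_1$. Therefore
$$\|L_j\|\le\frac{(4R)^{n-1}(2sn/R)^{n-1}}{(j-1)!\,(n-j)!}\le\frac{(16sn)^{n-1}}{(n-1)!}\le(16se)^n.$$
Let $F=\sum c_j\tilde e_{w_j}$ have norm $1$. Since $|c_j|=|\langle F,L_j\rangle|$, a sufficiently small $\delta$ gives $\sum|c_j|\le e^{R^2/4}$. Consequently,
$$\|F-PF\|\le e^{-R^2/4},\qquad |\langle F,e_w\rangle|\le e^{R^2/4+r|w|/8-|w|^2/2}\le e^{-|w|^2/4}\quad(|w|\ge r).$$
For large $r$, these estimates imply
$$\int_{B(0,r)}|\langle PF,e_w\rangle|^2d\mu(w)\ge\tfrac12.$$
Sum this over an orthonormal basis of the $n$-dimensional span of the $\tilde e_{w_j}$. By Bessel's inequality, the sum of the integrands is at most $\rho(w)$. The integral in (3.5) is therefore at least $n/2\ge cr^2$. □

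### 3.5 Proof of the converse statements

Proposition 3.2 is the lower bound in (2.3).

**Proof of Theorem 2.1, (a) ⇒ (b).** Taking differences of approximants with $2^j$ neurons, we write $f=\sum_{j\ge0}f_j$ with $f_j\in\mathbb G_{2^{j+1}}$ and $\|f_j\|_2\le S_f2^{-j\gamma}$. Fix $n$. The integers $k_j=\lceil\gamma+1\rceil(n-j+1)$ satisfy
$$\sum_{j=0}^n2^jk_j^s\le c2^n,\qquad\sum_{j=0}^n2^{-j\gamma}e^{-k_j}\le c2^{-n\gamma}.\tag{3.6}$$
For each $j\le n$, apply Proposition 3.1 to the centers of $f_j$ with $k=k_j$. The union $E$ of the resulting sets has $\operatorname{cap}(E)\le c2^n$ and $\|\mathcal Vf\|_{2,\mathbb C^s\setminus E}\le S_f2^{-n\gamma}$. □

**Proof of the first assertion of Corollary 2.1.** Take $E_N$ as in Theorem 2.1(b), with $E_0=\emptyset$. By Proposition 3.2 and (3.1), $\nu_j(E_N)\le c_1N4^{-j}$. Given $j$ and $n$, choose $N=\lfloor n4^j/(2c_1)\rfloor$. At least half of the $n$ cubes of $\mathcal Q_j$ with the largest norms miss $E_N$. Hence
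$$(n/2)A_{j,n}(f)^2\le S_f(N+1)^{-2\gamma}\le S_f(n4^j)^{-2\gamma}.\qquad\square$$

Let $\sigma$ range over the $2^s$ maps of $\mathbb C^s$ that conjugate some of the coordinates. They preserve $\kappa$ and the height. Each $\psi_\omega$ is a sum of $2^s$ translates and modulates of one Schwartz function. So, for every $M$,
$$|\langle\psi_\omega,g_z\rangle|\le c_M\big(1+\min_\sigma|z-\sigma\omega|\big)^{-M}.\tag{3.7}$$
All $L^p$ norms of $\psi_\omega$ and $g_z$ are bounded.

**Proof of (2.4).** Only networks with $\|g\|_p\le2\|f\|_p$ matter. It therefore suffices to approximate each $g\in\mathbb G_{N,m}$ with $\|g\|_p=1$ to within $N^{-B}/2$. By (3.4),
$$\|g\|_2^2\le\|\mathcal Vg\|_\infty\|\mathcal Vg\|_1\le cN\|g\|_2.$$
Thus $\|g\|_2\le cN$ and $\|\mathcal Vg\|_1\le cN^2$. Take $E$ from Proposition 3.1, with $k=\lceil c_1\log2N\rceil$ and $c_1$ large. Then $\kappa(E)\le ck^sN$.

Suppose $m<\infty$. The coefficient inequality [11, Proposition 3.1], which rests on [13], gives $\sum|c_j|\le cN^{1/2}e^{cm^2}\|g\|_2$. (Adding one center with coefficient zero makes the separation exactly $1/m$.) Since $|\langle g_a,g_z\rangle|=e^{-|z-a|^2/2}$, the integral of $|\mathcal Vg|$ over $\{|\operatorname{Im}z|>c_2(m+\sqrt k)\}$ is at most $cN^2e^{-k}$ for large $c_2$. We remove this region from $E$.

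In all cases,
$$\Big\|g-\int_E\mathcal Vg(z)\,g_z\,d\mu(z)\Big\|_p\le cN^2e^{-k}\le N^{-B}/4.$$
Let $R=c_3N^{\epsilon/(4s)}$ and $S=\Omega\cap\bigcup_\sigma\sigma E^R$. By (3.7), each $g_z$, $z\in E$, is within $c_MR^{-M}$ in $L^p$ of the span of $\{\psi_\omega\}_{\omega\in S}$, for every $M$. Choosing first $M$ and then $c_3$ large, we find that the integral is within $N^{-B}/4$ of this span.

Finally, (3.1) gives $\kappa(S)\le cR^{2s}k^sN\le N'$, and $\operatorname{ht}(S)\le c_2(m+\sqrt k)+R\le m'$. □

## 4 Proof of the direct theorems

### 4.1 From systems of poles to networks

**Proposition 4.1** *Let $\operatorname{cap}(E)\le N$, and let $\Phi\in L^2(\mu)$ vanish outside $E$. For every integer $k\ge1$,*
$$\operatorname{dist}(2;\mathcal V^*\Phi,\mathbb G_{k^sN})\le ce^{-k}\|\Phi\|_2.$$

**Proof.** Take a system of mass at most $N$ that covers $E$. Let $W$ be spanned by the derivatives of the functions $g_a$, $a\in Z$, of order less than $kn_a$ in each variable. Replacing derivatives by finite differences shows that $W$ lies in the closure of $\mathbb G_{k^sN}$.

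Let $f\ne0$ be orthogonal to $W$. Then $F=Uf$ vanishes to order at least $kn_a$ at $a$. Put
$$M(z)=\sup_w|\mathcal Vf(w)|e^{-|w-z|^2/2}.$$
Since $|F(w)/e_z(w)|=|\mathcal Vf(w)|e^{|w-z|^2/2}$, the function $k^{-1}\log\big(|F/e_z|/M(z)\big)$ satisfies (2.1). Thus $|\mathcal Vf(z)|\le e^{-k}M(z)$ for $z\in E$.

The mean value inequality for $F/e_w$ gives $|\mathcal Vf(w)|\le c\|\mathcal Vf\|_{2,B(w,1)}$. Hence
$$M(z)^2\le c\int|\mathcal Vf(u)|^2e^{-|u-z|^2/2}d\mu(u),$$
and $\|M\|_2\le c\|f\|_2$. We conclude that $|\langle\mathcal V^*\Phi,f\rangle|=|\langle\Phi,\mathcal Vf\rangle|\le ce^{-k}\|\Phi\|_2\|f\|_2$. This bounds the distance from $\mathcal V^*\Phi$ to $W$. □

**Proof of Theorem 2.1, (b) ⇒ (a).** Let $\Phi_j$ equal $\mathcal Vf$ on $E_{2^j}\setminus\bigcup_{i<j}E_{2^i}$, and zero elsewhere. Then
$$\|\Phi_j\|_2\le S_f2^{-j\gamma},\qquad\Big\|f-\sum_{j=0}^n\mathcal V^*\Phi_j\Big\|_2\le S_f2^{-n\gamma}.$$
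Apply Proposition 4.1 to $\Phi_j$ with the integer $k_j$ of (3.6). The sum of the resulting networks has at most $c2^n$ neurons, and its error is at most $S_f2^{-n\gamma}$. □

### 4.2 Networks with centers on analytic curves

The remaining direct statements rest on the following construction.

**Proposition 4.2** *Let $\epsilon>0$, $1\le p\le\infty$, $1\le m<\infty$, and let $k\ge\max(2,\log m)$ be an integer. Put $\lambda=k^cm^\epsilon$, with $c$ sufficiently large. If $\operatorname{ht}(E)\le m$ and $\kappa(E)<\infty$, there is $Z\subset\mathbb R^s$, with $|Z|\le\lambda\kappa(E)$ and minimal separation at least $1/(\lambda m)$, such that*
$$\operatorname{dist}(p;g_z,\mathbb G(Z))\le e^{-k},\qquad z\in E.$$

The first lemma says that real points of an analytic curve reproduce the packets at its complex points, provided the curve does not oscillate too much.

**Lemma 4.1** *Let $\Gamma$ be a bounded continuous map of $\{\operatorname{Re}t\ge0\}$ into $\mathbb C^s$, holomorphic in the interior. Let $\tau_1,\dots,\tau_n>0$ be distinct, and suppose $Z=\{\Gamma(\tau_j)\}\subset\mathbb R^s$. If $\operatorname{Re}t_0=1$, then*
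$$\operatorname{dist}(p;g_{\Gamma(t_0)},\mathbb G(Z))\le c\exp\left(\frac1\pi\int_{\mathbb R}\frac{|\Gamma(iy)-\Gamma(t_0)|^2}{|iy-t_0|^2}\,dy\right)\prod_{j=1}^n\left|\frac{t_0-\tau_j}{t_0+\tau_j}\right|.$$

**Proof.** Let $\mathcal L$ be a functional of norm $1$ on $L^p$ that annihilates $\mathbb G(Z)$. The function $F(t)=\mathcal L(G_{\Gamma(t)})$ is bounded and holomorphic, vanishes at each $\tau_j$, and satisfies $|F|\le c\exp(|\operatorname{Im}\Gamma|^2)$.

Let $d\nu=dy/(\pi|iy-t_0|^2)$ be the harmonic measure at $t_0$. The Poisson–Jensen inequality gives
$$\log|F(t_0)|\le\log c+\int|\operatorname{Im}\Gamma|^2d\nu+\sum_j\log\left|\frac{t_0-\tau_j}{t_0+\tau_j}\right|.$$
To pass from $G_{\Gamma(t_0)}$ to $g_{\Gamma(t_0)}$, subtract $|\operatorname{Im}\Gamma(t_0)|^2$. Since $\int\operatorname{Im}\Gamma\,d\nu=\operatorname{Im}\Gamma(t_0)$, this replaces the integral by $\int|\operatorname{Im}(\Gamma-\Gamma(t_0))|^2d\nu$. The Hahn–Banach theorem completes the proof. □

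Our curves are built from the function
$$\phi(t)=c_\phi\int_t^\infty\exp\big(-u^{1/2}-u^{-1/2}\big)\frac{du}u,\qquad\operatorname{Re}t\ge0,$$
where the integral is along the ray from the origin through $t$. We have $\operatorname{Re}u^{\pm1/2}\ge|u|^{\pm1/2}/\sqrt2$. By Cauchy's theorem, the integral over a full ray does not depend on the ray, and we choose $c_\phi$ to make $\phi(0)=1$. The function $\phi$ is holomorphic in the open half-plane. On $(0,\infty)$, it is real and has a negative derivative. Moreover,
$$|\phi(t)|\le ce^{-|t|^{1/2}/2},\qquad|1-\phi(t)|\le ce^{-|t|^{-1/2}/2},\qquad|\phi(t)-\phi(t')|\le c\min(1,|t-t'|).\tag{4.1}$$

**Proof of Proposition 4.2.** Replacing $k$ by a constant multiple, we may assume that $k$ is large, and it suffices to obtain the error $ce^{-k}$. Call a quantity *negligible* if it is at most $\exp(-ck^{3/2})$. Since $m\le e^k$, multiplication by fixed powers of $m$ and $k$ preserves negligibility.

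*Step 1: reduction to finitely many packets.* For $z_0\in\mathbb C^s$, put
$$H(w)(x)=g_{z_0}(x)\exp\big(2w\cdot(x-\operatorname{Re}z_0)\big).$$
This is an entire $L^p$-valued function, bounded on bounded sets uniformly in $z_0$. Also, $H(w)$ equals $g_{z_0+w}$ times a scalar of modulus $e^{|\operatorname{Re}w|^2}$. In particular, for any subspace $V$,
$$\operatorname{dist}(p;g_z,V)\le c\operatorname{dist}(p;g_{z'},V)+c|z-z'|,\qquad|z-z'|\le1.\tag{4.2}$$

Interpolate $H$, in each variable, at the $2k$ roots of $w_j^{2k}=2^{2k}$. The fundamental polynomial for a node $\zeta$ is $(2k)^{-1}\sum_{l<2k}(w_j/\zeta)^l$. So the Lebesgue constant on the unit polydisc is at most $2^s$. By the Cauchy estimates on the polydisc of radius $4$, the interpolation error on the unit polydisc is at most $c4^{-k}$.

Take $z_0$ to be the center of a cube of $\mathcal Q_0$ that meets $E$. We *attach* to this cube the $(2k)^s$ points $z_0+w$, where $w$ is a node. It suffices to approximate the packets at all attached points to within $ce^{-k}$.

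*Step 2: trees.* Let $L=\lceil2/\epsilon\rceil$, and let $K$ be a power of $2$ with $m^{1/L}\le K<2m^{1/L}$. The maximal cubes of $\bigcup_j\mathcal Q_j$ partition $\mathbb C^s$. A maximal cube of side $h$ lies within $ch$ of $\mathbb R^s$, and $h\le m$ if the cube meets $E$.

For each maximal cube $Q$ that meets $E$, form a tree with root $Q$. Its vertices at level $i$, $0\le i\le L$, are the dyadic subcubes of side $\max(1,hK^{-i})$ that meet $E$. A unit cube may occur at several levels. The leaves, at level $L+1$, are the attached points.

For a cube $v$, let $z_v$ be its center and $\ell_v$ its side. For a leaf $v$, let $z_v$ be the point itself and $\ell_v=1$. The *weight* of a set of vertices is $\sum\ell_v^2$. By a volume count and (3.1), the weights $W_Q$ of the trees satisfy
$$h^2\le W_Q\le ck^sh^{2s},\qquad\sum_QW_Q\le ck^s\sum_{2^j\le m}4^j\nu_j(E)\le ck^{s+1}\kappa(E).\tag{4.3}$$

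List the leaves of each tree in depth-first order, and cut the list into consecutive groups. Close a group as soon as the subtree formed by its leaves and their ancestors has weight at least $2(L+2)h^2$. A leaf and its ancestors weigh at most $(L+2)h^2$, so each subtree has weight at most $ch^2$.

A subtree shares with the earlier ones only ancestors of its first leaf. Each closed group therefore contributes new vertices of weight at least $h^2$. Hence $Q$ yields at most $2W_Q/h^2$ subtrees.

*Step 3: a curve through the leaves of a subtree.* Fix a subtree, with root $o$, and let $\Lambda=k^3$. Define widths by
$$d_v=\Lambda\quad\text{for a leaf},\qquad d_v=\ell_v^2+4\Lambda^2\sum_{v'\text{ a child of }v}d_{v'}\quad\text{otherwise}.$$
Then $d_v\ge\max(\Lambda,\ell_v^2)$ and $h^2\le d_o\le k^ch^2$.

We place intervals $J_v=(y_v-2\Lambda d_v,\,y_v+2\Lambda d_v)$ in $(0,\infty)$, starting with $y_o=2\Lambda d_o$. The intervals of the children of $v$ have total length at most $d_v/\Lambda$, and we place them disjointly in $[y_v,\,y_v+d_v/\Lambda]$. Intervals of the same level are then disjoint.

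Let $a_0=\operatorname{Re}z_o$ and $\Delta_o=z_o-a_0$. For $v\ne o$, let $\Delta_v$ be $z_v$ minus the location of its parent. Then
$$|\Delta_v|\le c\min\big(K\sqrt{d_v},\,h\big).\tag{4.4}$$
Put $X=5\Lambda^2d_o$, $\eta(t)=1-\phi(t/X)$, and $\phi_v(t)=\phi((t-iy_v)/d_v)$. For a vector $\xi\in[h,2h]^s$, to be chosen in Step 4, define
$$\Gamma(t)=a_0+\eta(t)\xi+\sum_v\Big(\Delta_v\,\phi_v(t)+\overline{\Delta_v\,\phi_v(\bar t)}\Big).\tag{4.5}$$

By (4.1), $\phi_v(t)$ is negligible unless $\operatorname{Im}t\in J_v$, and the sum has at most $ch^2$ terms. Therefore,
$$\text{for }\tau>0,\quad\Gamma(\tau)\in\mathbb R^s\ \text{ and }\ |\Gamma(\tau)-a_0-\eta(\tau)\xi|\ \text{ is negligible}.\tag{4.6}$$

For a leaf $u$, put $t_u=1+iy_u$. We have $y_u\in J_v$ exactly when $v$ is $u$ or an ancestor of $u$. In that case $|t_u-iy_v|\le2d_v/\Lambda$, so $1-\phi_v(t_u)$ is negligible. Also $|t_u|\le X/\Lambda$, so $\eta(t_u)$ is negligible. The sum in (4.5) telescopes, and $|\Gamma(t_u)-z_u|$ is negligible.

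Let $y\in\mathbb R$ and $r=|iy-t_u|\ge1$. At most $2(L+2)$ of the terms under the summation sign in (4.5) fail to be negligible at both $iy$ and $t_u$. By (4.1) and (4.4), each of them changes between these two points by at most
$$c|\Delta_v|\min(1,r/d_v)\le cK\min(\sqrt r,h).$$
The same bound holds for $\eta\xi$, since $X\ge h^2$. Consequently,
$$\int_{\mathbb R}\frac{|\Gamma(iy)-\Gamma(t_u)|^2}{|iy-t_u|^2}\,dy\le cK^2\int_{\mathbb R}\frac{\min(r,h^2)}{r^2}\,dy\le cK^2k.$$
For $\tau\in[X,2X]$,
$$\left|\frac{t_u-\tau}{t_u+\tau}\right|^2=1-\frac{4\tau}{|t_u+\tau|^2}\le1-\frac4{9X}.$$

Let $\lambda_1=k^{c_1}K^2$, where $c_1$ is a large integer, the same for all subtrees. Put $n=\lambda_1h^2$. Since $X\le k^ch^2$, Lemma 4.1 and (4.2) give the following conclusion. For any $\xi\in[h,2h]^s$ and any $n$ distinct points $\tau_j\in[X,2X]$, networks with centers $\Gamma(\tau_j)$ approximate the packet at every leaf to within $ce^{-k}$.

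*Step 4: separating the centers.* Let $\delta=c_0/(k\lambda_1m)$, where $c_0$ is small. Treat the subtrees in order of nondecreasing $h$. By (4.6), the centers belonging to a maximal cube of side $h'$ lie within $ch'$ of that cube. By (4.3), they number at most $c\lambda_1k^s(h')^{2s}$.

For $h'\le h$, at most $c(h/h')^s$ maximal cubes of side $h'$ lie within $ch$ of the current one. Summing over dyadic $h'$, we see that at most $c\lambda_1k^sh^{2s}$ earlier centers lie within distance $1$ of $a_0+[0,2h]^s$. The balls of radius $4\delta$ about them have total volume at most $cc_0^sh^s$ in $\mathbb R^s$.

On $[X,2X]$, we have $c\le\eta\le1$ and $\eta'\ge c/X$. If $c_0$ is small, then for each such $\tau$ the point $a_0+\eta(\tau)\xi$ avoids these balls for at least half of the vectors $\xi\in[h,2h]^s$. By Fubini's theorem, there is one $\xi$ for which it avoids them on a set of $\tau$ of measure at least $X/2$.

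In this set, choose $\tau_1,\dots,\tau_n$ with mutual distances at least $X/(4n)$. The points $a_0+\eta(\tau_j)\xi$ are at least $ch/n\ge4\delta$ apart. The error in (4.6) is less than $\delta$. So the new centers $\Gamma(\tau_j)$ are at least $2\delta$ from each other and from all earlier centers.

By (4.3), the total number of centers is at most $2\lambda_1\sum W_Q\le c\lambda_1k^{s+1}\kappa(E)$. Since $K^2\le4m^\epsilon$, the proposition follows. □

### 4.3 Proof of the remaining direct statements

**Proof of Theorem 2.2(a), (b).** The lower bound is Proposition 3.2. For the upper bound, assume $0<\kappa(E)<\infty$. By (2.2), Proposition 4.2 applies with $p=2$, $m=\kappa(E)^{1/2}$ and $k=\lceil2+\log m\rceil$. It gives a set $Z$ with $|Z|\le c\kappa(E)^{1+\epsilon}$ and $\rho_1\ge1-e^{-4}$ on $E$.

Then $\rho_{1/2}\ge\rho_1^{1/2}>e^{-2}$ on $E$. Proposition 3.1, with $k=1$, gives $\operatorname{cap}(E)\le c|Z|$.

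Now let $s=1$. Suppose $a\in\mathbb R$, $R\ge1$ and $|z-a|\le R$. Let $v$ satisfy (2.1), with a pole of order $n\ge15R^2$ at $a$. Apply the maximum principle to $v(w)-n\log(|w-a|/2R)$ on $B(a,2R)$. It gives $v(z)\le9R^2-n\log2\le-1$. Hence the capacity is at most a constant times the area in (b).

By the Vitali covering lemma, there is a packing $\{B(z_j,r_j)\}$ of $E$, with $r_j=\max(1,|\operatorname{Im}z_j|)$, such that the discs $B(z_j,5r_j)$ cover $E$. The discs $B(\operatorname{Re}z_j,6r_j)$ then cover $E$ as well, so the area in (b) is at most $36\pi\kappa(E)$. Together with Proposition 3.2, this proves (b). □

**Proof of the second assertion of Corollary 2.1.** For each $j$, remove from $\mathbb C^s$ all cubes of $\mathcal Q_j$ except the $\lfloor N4^{-j}\rfloor$ with the largest norms. The remaining set $E$ has $\nu_j(E)\le\lfloor N4^{-j}\rfloor$. By (3.1), $\kappa(E)\le cN\log2N$. Moreover,
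$$\|\mathcal Vf\|^2_{2,\mathbb C^s\setminus E}\le|f|_\gamma^2\sum_{j\ge0}\ \sum_{n>N4^{-j}}4^{-2j\gamma}n^{-2\gamma-1}\le c|f|_\gamma^2N^{-2\gamma}\log2N.$$
Now use (2.3) and Theorem 2.1. □

**Proof of (2.5).** We may assume $\epsilon\le1$. As before, it suffices to approximate $T=\sum_{\omega\in S}c_\omega\psi_\omega\in\mathbb T_{N,m}$ with $\|T\|_p=1$ to within $N^{-B}/2$. We have $|S|\le cN$ by (3.1), and $|c_\omega|=|\langle T,\psi_\omega\rangle|\le c$.

Put $R=c_1N^{\epsilon/(4s)}$ and $E=\bigcup_\sigma\sigma S^R$. By (3.7), $\|\mathcal VT\|_1\le cN$, and for large $c_1$,
$$\Big\|T-\int_E\mathcal VT(z)\,g_z\,d\mu(z)\Big\|_p\le N^{-B}/4.$$
By (3.1) and (2.2), $\kappa(E)\le cN^{1+\epsilon/2}$ and $\operatorname{ht}(E)\le\min(m,\sqrt N)+R$.

Apply Proposition 4.2 with this height bound, with $\epsilon/4$ in place of $\epsilon$, and with $k=\lceil c_2\log2N\rceil$, $c_2$ large. The integral is then within $N^{-B}/4$ of $\mathbb G(Z)$, and $\mathbb G(Z)\subset\mathbb G_{N',m'}$. □

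## 5 Gaussian networks as linear operators

The centers in Proposition 4.2 depend only on a set in phase space. When one set serves a whole class of functions, the construction therefore yields a linear operator. For $X_{\gamma,\beta}$, the appropriate sets are
$$D_n=\{a+ib:\ |a|\le n^{\gamma/\beta},\ |b|\le\sqrt n\},\qquad n\ge1.$$

**Proof of Theorem 2.4.** (a) Let $f\in X_{\gamma,\beta}$. By (2.2) and (2.3), a set of capacity at most $cn$ has height at most $\sqrt n$. Theorem 2.1 thus gives $\|\mathcal Vf\|_{2,\{|b|>\sqrt n\}}\le S_fn^{-\gamma}$. Plancherel's theorem in the variable $b$ gives
$$\|\mathcal Vf\|^2_{2,\{|a|>t\}}=(2/\pi)^{s/2}\int|f(x)|^2\int_{|a|>t}e^{-2|x-a|^2}da\,dx\le S_ft^{-2\beta}.$$
Hence $\|\mathcal Vf\|_{2,\mathbb C^s\setminus D_n}\le S_fn^{-\gamma}$. By (3.1),
$$\kappa(D_n)\le c\sum_{4^j\le n}4^j\big(1+2^{-j}n^{\gamma/\beta}\big)^s\big(2^{-j}\sqrt n\big)^s\le cn^\theta\log2n.$$

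Apply Proposition 4.2 to $D_n$, with $k=\lceil c_1\log2n\rceil$ and $c_1$ large. It gives at most $cn^{\theta+\epsilon}$ centers, independent of $f$. The orthogonal projection $P$ onto the corresponding networks satisfies
$$\|f-Pf\|_2\le\|\mathcal Vf\|_{2,\mathbb C^s\setminus D_n}+e^{-k}\mu(D_n)^{1/2}\|f\|_2\le S_fn^{-\gamma}.$$
Since $\epsilon$ is arbitrary, this proves (a).

(b) The expression
$$\|f\|_X=\|f\|_2+\sup_{N\ge1}N^\gamma\operatorname{dist}(2;f,\mathbb G_N)+\sup_{t\ge1}t^\beta\|f\|_{2,\{|x|>t\}}$$
is a quasi-norm on $X_{\gamma,\beta}$. It is lower semicontinuous under $L^2$ convergence, so the space is complete. Suppose that subspaces $L_N$ as in (b) exist. By the uniform boundedness principle, there is $C$ such that
$$\operatorname{dist}(2;f,L_N)\le CN^{-\gamma'}\|f\|_X\qquad\text{for all }f\text{ and }N.$$

For $z\in D_n$, apply Proposition 4.2 to $\{z\}$. It gives $\operatorname{dist}(2;g_z,\mathbb G_N)\le e^{-k}$ whenever $k\ge2+\log n$ and $N\ge k^cn^{1+\epsilon}$. The last term of $\|g_z\|_X$ is at most $cn^\gamma$. It follows that $\|g_z\|_X\le cn^{\gamma(1+2\epsilon)}$.

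Since $\theta>1$, we have $\mu(D_n)=cn^\theta$. Take $N=\lfloor\mu(D_n)/2\rfloor$. The squared length of the projection of $g_z$ onto $L_N$ has integral at most $N$. Thus some $z\in D_n$ has $\operatorname{dist}(2;g_z,L_N)\ge1/2$.

Consequently, $n^{\theta\gamma'}=\mathcal O(n^{\gamma(1+2\epsilon)})$ for every $\epsilon>0$. This contradicts $\gamma'>\gamma/\theta$. □

## A Appendix

We prove Theorem 2.2(c), using the following theorem of Erdélyi [5]. If $u(t)=\sum_ip_i(t)e^{-(t-a_i)^2}$, with real $a_i$ and polynomials $p_i$ satisfying $\sum(1+\deg p_i)\le D$, then
$$\|u^{(j)}\|_2\le(cjD)^{j/2}\|u\|_2,\qquad j=1,2,\dots.\tag{A.1}$$

**Proof of Theorem 2.2(c).** Let $s\ge2$, let $R$ be large, and put $m=R^s$. Let $E$ be the open ball of radius $R$ about $(im,0,\dots,0)$. A packing of $E$ has at most one ball of radius at least $R$. By volume, the others contribute at most $(2R)^{2s}$. Thus $\kappa(E)$ is comparable to $m^2$, and $N:=\operatorname{cap}(E)\ge cm^2$. We show that $N/m^2\to\infty$.

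Take a system of mass $N$ that covers $E$, and let $k=\lceil2\log R\rceil$. Let $W$ be spanned by the derivatives of $g_{\sqrt ka}$, $a\in Z$, of order less than $kn_a$ in each variable. Its dimension is $D=k^sN$. Let $P$ be the orthogonal projection onto $W$.

Let $f\perp W$ have norm $1$, and let $z\in E':=\sqrt kE$. The function $k^{-1}\log|(Uf/e_z)(\sqrt k\,w)|$ satisfies (2.1) at the point $z/\sqrt k$, so $|\mathcal Vf(z)|\le e^{-k}$. Hence
$$\|g_z-Pg_z\|_2\le e^{-k},\qquad z\in E'.\tag{A.2}$$

Put $H=\sqrt D\ge c\sqrt k\,m$, and define
$$Tf(x)=\exp\Big(\frac{ix_1}H-\frac1{4H^2}\Big)\,f\Big(x_1+\frac i{2H},x_2,\dots,x_s\Big).$$
Then $TG_z=e^{iz_1/H}G_z$. Differentiating in $z$ shows that $T$ maps $W$ into itself, with eigenvalues of modulus $1$. With the unitary Fourier transform, the Schwarz inequality gives
$$\|Tf\|_2^2\le\|f\|_2\,\|e^{-\xi_1/H}\hat f\|_2.\tag{A.3}$$

For $f\in W$, the last norm is at most $c\|f\|_2$: expand the exponential, and apply (A.1) on lines parallel to the first axis. For $f=g_z$ with $z\in E'$, it is at most $c$, because $|\operatorname{Im}z|\le cH$. Thus $T$ is bounded on $W$ by a constant, and (A.2), (A.3) give $\|T(g_z-Pg_z)\|_2\le ce^{-k/2}\le c/R$.

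Let $\zeta=e^{-\sqrt km/H}$. On $E'$, we have $|e^{iz_1/H}-\zeta|\le cR/m\le c/R$, since $s\ge2$. Therefore
$$\|(T-\zeta)Pg_z\|_2\le c_1/R,\qquad z\in E'.$$
Let $W_0$ be spanned by the right singular vectors of $(T-\zeta)|_W$ with singular values at most $2c_1/R$. For $z\in E'$, the projection of $g_z$ onto $W_0$ has squared length at least $1/2$. Integrating over $E'$ gives $\dim W_0\ge\mu(E')/2=ck^sm^2$.

Estimating the determinant of $(T-\zeta)|_W$ from below by eigenvalues and from above by singular values, we obtain
$$(c\sqrt k\,m/H)^D\le(1-\zeta)^D\le c_2^D\,(2c_1/R)^{ck^sm^2}.$$
With $x=N/m^2$, this implies $x\log(c_3k^sx)\ge c\log R$ for large $R$. Since $k=\mathcal O(\log R)$, it follows that $x\to\infty$ as $R\to\infty$. □
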